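\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\def\R{\mathbb R}
\def\dd{\Delta}
\def\d{\delta}
\def\ee{\epsilon}
\def\b{\beta}
\def\B{{\cal B}}
\def\Var{{\rm Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{Bagging the profile likelihood in current status regression:\\ a phase transition and a continuum of rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the current status linear regression model, the profile likelihood based on the nonparametric maximum likelihood estimator (MLE) is a rough function of the regression parameter. We determine how much of this roughness remains after averaging the profile log likelihood over subsamples that keep each observation with probability $p$. We assume bounded continuous covariates, local regularity conditions, a fixed truncation of the MLE, and that $p$ is at least a negative power of $\log n$. If $p\log n\to\lambda<\infty$, the maximizer is asymptotically normal at rate $\sqrt n$, and its covariance is $e^{2\lambda/(3\pi)}$ times the inverse of the truncated efficient information. For fixed $p<1$ the exact rate is, up to logarithmic factors, $n^{r(p)}$, where $r(p)$ is explicit and takes every value between $4/9$ and $1/2$. Half-sampling gives $n^{7/15}$.
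\end{abstract}

\section{Introduction}
In the current status linear regression model, the response $Y=\b_0'X+\varepsilon$ is never seen. One records the covariate $X\in\R^d$, an inspection time $T$ and the indicator $\dd=1_{\{Y\le T\}}$. The error $\varepsilon$ is independent of $(T,X)$ and has an unknown distribution function $F_0$. In econometrics this is the binary choice model with one coefficient normalized. For fixed $\b$ the MLE of $F_0$ is an isotonic regression, and substituting it in the likelihood gives the profile likelihood of Cosslett \cite{C83}. This criterion depends on $\b$ only through the ranks of the $T_i-\b'X_i$, and the usual quadratic expansion is not available for it. Its maximizer is consistent, and an upper bound of order $n^{-1/3}$ for the error is given in \cite{MVW}; see \cite{BDJ} for least squares.

Two estimators that reach the rate $\sqrt n$ without smoothing are the maximum rank correlation estimator (\cite{Han}, \cite{Sh}) and the simple score estimator of \cite{GH18}. Neither is efficient. The information bound of \cite{C87} has been attained, or approached up to a truncation, with kernels and penalties (\cite{KS}, \cite{MVW}, \cite{GH18}). Weighted rank criteria are studied in \cite{Su}.

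Groeneboom and Hendrickx \cite{GH17} show that the MLE keeps its cube-root rate under resampling. They use this for bootstrap inference on $\b_0$, and argue from simulations that little is gained by smoothing in this model. This raises the question whether resampling can take the place of smoothing. We study the average of the profile log likelihood over random subsamples, that is, bagging (\cite{Br}) applied to the criterion. For subsamples of size two this average is an affine function of the rank correlation of \cite{Han}, and for the full sample it is Cosslett's criterion. The closest earlier work we know concerns averages of cube-root estimators: bagged stumps in \cite{BY}, and isotonic estimators computed on disjoint subsamples in \cite{BDS}.

Let each observation be kept with probability $p$. Under the conditions of Section \ref{sec:model}, which include bounded continuous covariates, a fixed truncation and $p\ge(\log n)^{-A}$, we find a transition at subsample size $n/\log n$. If $p\log n\to\lambda<\infty$, the estimator is asymptotically normal, and its covariance is that of the kernel-based efficient estimators of \cite{GH18} multiplied by $e^{2\lambda/(3\pi)}$. For larger $p$, bounded away from one, the rate itself deteriorates. Up to logarithmic factors it equals $n^{r(p)}$, where
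\begin{equation}\label{rate}
r(p)=\frac13+\frac1{6\{2-H(p)\}},\qquad H(p)=\frac{\pi}{2\arccos(-p)}.
\end{equation}
In particular, no fixed sampling fraction $p\in(0,1)$ gives a $\sqrt n$-consistent estimator.

The proofs start from an identity that writes the averaged likelihood as a rank correlation with random weights. The weights are survival probabilities of random walks. We study them with tools from the theory of noise sensitivity (\cite{BKS}, \cite{OD}) and with exit times from wedges (\cite{Sp}).

Section \ref{sec:model} contains the model and the identity. The main results are in Section \ref{sec:main}, and two consequences are given in Section \ref{sec:appl}. Section \ref{sec:disc} lists what remains open. The proofs are in Section \ref{sec:app}.

\section{The model and the profile likelihood}\label{sec:model}
Let $(T_i,X_i,\dd_i)$, $i\le n$, be independent copies of $(T,X,\dd)$, and put $U=T-\b_0'X$. Then $P(\dd=1\mid T,X)=F_0(U)$. We fix a truncation parameter $\ee\in(0,1/2)$ and assume the following.
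\begin{itemize}
\item[(A1)] The parameter space $\Theta$ is compact and $\b_0$ is an interior point. The covariate $X$ has a bounded density with compact support ${\cal X}$.
\item[(A2)] On an interval $J=[u_-,u_+]$ with $0<F_0(u_-)<\ee$ and $1-\ee<F_0(u_+)<1$, the function $F_0$ has a continuous positive derivative $f_0$.
\item[(A3)] Given $X=x$, the variable $U$ has a density $g(u|x)$, which is bounded on $\R\times{\cal X}$ and is continuous and positive on $J\times{\cal X}$.
\end{itemize}
These conditions hold in the first regression model simulated in \cite{GH17}. Let $g$ be the density of $U$ and $J_\ee=\{u:\ee\le F_0(u)\le1-\ee\}$. The truncated efficient score and information are
\[
\tilde\ell=-1_{J_\ee}(U)\{X-E(X|U)\}\frac{f_0(U)\{\dd-F_0(U)\}}{F_0(U)\{1-F_0(U)\}},\qquad I_\ee=E\tilde\ell\tilde\ell'.
\]
The matrix $I_\ee$ is positive definite. Its inverse is the covariance in Theorem 4.2 of \cite{GH18}.

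Write ${\cal L}(\dd,y)=\dd\log y+(1-\dd)\log(1-y)$. For $S\subset\{1,\dots,n\}$ let
\[
\ell_S(\b)=\max_F\sum_{i\in S}{\cal L}\bigl(\dd_i,F(T_i-\b'X_i)\bigr),
\]
where $F$ ranges over the nondecreasing functions with values in $[\ee,1-\ee]$. Let $S$ contain each index independently with probability $p$, and let $E_S$ denote the average over $S$ with the data held fixed. The \emph{bagged profile log likelihood} is
\[
L_n(\b)=p^{-1}E_S\,\ell_S(\b).
\]
We evaluate $L_n$ only at points where the $T_i-\b'X_i$ are distinct, which excludes finitely many hyperplanes. Let $\hat\b_n$ be any measurable maximizer among these points of $\Theta$. We put $m=np$.

For a word $z=(z_1,\dots,z_k)$ of zeros and ones, define
\[
M_a(z)=\max_{0\le j\le k}\sum_{l\le j}(a-z_l),\qquad w(a)=\frac{1_{[\ee,1-\ee]}(a)}{a(1-a)}.
\]
We have ${\cal L}(\dd,y)={\cal L}(\dd,1-\ee)+\int(a-\dd)1_{\{y\le a\}}w(a)\,da$, which is the mixture representation of \cite{Sc}. The largest maximizing $j$ in $M_a(z)$ is nondecreasing in $a$, so one monotone $F$ attains all the maxima. Hence
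\begin{equation}\label{level}
\ell_S(\b)=\sum_{i\in S}{\cal L}(\dd_i,1-\ee)+\int M_a(z)w(a)\,da,
\end{equation}
where $z$ lists the $\dd_i$, $i\in S$, in increasing order of $T_i-\b'X_i$.

When $\b$ moves along a segment, this order changes by \emph{swaps} of neighbors, and each pair is swapped at most once. Simultaneous ties are resolved one swap at a time. Consider the swap of $i$ and $j$. Let $z_l^-$ and $z_l^+$ be the indicators of the $l$th elements of $S\setminus\{i,j\}$ to the left and to the right of the pair at that moment. Put
\[
R_a^-=\max_{k\ge0}\sum_{l\le k}(z_l^--a),\qquad R_a^+=\max_{k\ge0}\sum_{l\le k}(a-z^+_l),
\]
and define
\begin{equation}\label{gamma}
\gamma_a=\int_0^{a\wedge(1-a)}1_{\{R_a^-<a-x\}}1_{\{R_a^+<1-a-x\}}\,dx,\qquad
\gamma_{ij}=\int\gamma_aw(a)\,da,\qquad\Gamma_{ij}=mE_S\gamma_{ij}.
\end{equation}
The weight $\Gamma_{ij}$ is nonnegative and does not depend on $\dd_i$ or $\dd_j$.

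\begin{lemma}\label{lem:swap}
We have
\[
L_n(\b_2)-L_n(\b_1)=\frac1n\sum_{(i,j)}(\dd_i-\dd_j)\Gamma_{ij},
\]
where the sum is over the pairs in which $i$ precedes $j$ at $\b_1$ and follows $j$ at $\b_2$.
\end{lemma}
\begin{proof}
Replacing the adjacent letters $1,0$ by $0,1$ increases $M_a$ by
\[
\max(R_a^-,a,2a-1+R_a^+)-\max(R_a^-,2a-1+R_a^+)=\{\min(a-R_a^-,1-a-R_a^+)\}_+=\gamma_a.
\]
A swap matters only if $i,j\in S$, which has probability $p^2$. Now use (\ref{level}).
\end{proof}

\section{Bagging the profile likelihood}\label{sec:main}
We let $p=p_n$ and assume throughout that, for some constants $A<\infty$ and $p_0<1$,
\begin{equation}\label{prange}
(\log n)^{-A}\le p\le p_0.
\end{equation}

\begin{theorem}\label{th1}
Assume {\rm (A1)--(A3)} and (\ref{prange}). Let $p\log n\to\lambda\in[0,\infty)$, and put $\nu=2\lambda/(3\pi)$. Then
\[
\sqrt n(\hat\b_n-\b_0)\stackrel{\cal D}\longrightarrow N\bigl(0,e^{\nu}I_\ee^{-1}\bigr),\qquad
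2\{L_n(\hat\b_n)-L_n(\b_0)\}\stackrel{\cal D}\longrightarrow e^{\nu}\chi^2_d.
\]
If $\lambda=0$, then $\sqrt n(\hat\b_n-\b_0)=n^{-1/2}I_\ee^{-1}\sum_i\tilde\ell_i+o_p(1)$.
\end{theorem}

\begin{theorem}\label{th2}
Assume {\rm (A1)--(A3)} and (\ref{prange}), and define $r(p)$ by (\ref{rate}). There is a constant $C$ such that
\begin{gather*}
P\bigl\{|\hat\b_n-\b_0|\le n^{-r(p)}(\log n)^{C}\bigr\}\longrightarrow1,\\
\liminf_{n\to\infty}P\bigl\{|\hat\b_n-\b_0|\ge n^{-r(p)}(\log n)^{-C}\bigr\}\ge\tfrac12.
\end{gather*}
\end{theorem}

The two results fit together. Since $r(p)=1/2-p/(3\pi)+O(p^2)$, we have $n^{-2r(p)}\sim e^\nu/n$ when $p\log n\to\lambda$.

Here is an informal explanation. By (\ref{gamma}), the second moment of a weight is governed by the event that the walks from two subsamples both survive. These walks have correlation $p$, so together they must stay in a wedge of angle $\arccos(-p)$. This has probability about $k^{-H(p)}$ for $k$ steps, against $k^{-1}$ for independent walks. If $p\log n\to0$ the difference is invisible, and the weights converge to the efficient ones. If $p\log n\to\lambda$, each weight carries a lognormal factor to which all distances up to $n^{-1/3}$ contribute. A move of $\b$ of size $n^{-1/2}$ averages out the distances below $n^{-1/2}$. The remaining distances give the logarithm of the factor the variance $(4p/\pi)\log n^{1/6}\to\nu$.

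\section{Applications}\label{sec:appl}
\subsection{Likelihood ratio confidence regions}
Let $\chi^2_{d,1-\alpha}$ be the $(1-\alpha)$-quantile of $\chi_d^2$, and consider the region
\[
\bigl\{\b:2\{L_n(\hat\b_n)-L_n(\b)\}\le\chi^2_{d,1-\alpha}\bigr\}.
\]
It requires no estimate of $f_0$, $g$ or $E(X|U)$. Under the conditions of Theorem \ref{th1}, its coverage tends to $P(\chi_d^2\le e^{-\nu}\chi^2_{d,1-\alpha})$. This equals $1-\alpha$ if and only if $\lambda=0$. So the usual subsampling requirement $m/n\to0$ is not sufficient here. For $d=1$ and $m=n/\log n$, the variance is inflated by $24\%$, and a nominal $95\%$ region has limiting coverage $92.2\%$.

\subsection{Half-sampling}
For $p=1/2$, the criterion is averaged over independent weights $0$ and $2$. These have mean one and variance one, as in the usual weighted bootstrap. Here $H=3/4$, and Theorem \ref{th2} gives the rate $n^{7/15}$ up to logarithmic factors. More generally, $\hat\b_n$ is not $\sqrt n$-consistent if $p\le p_0$ and $p\log n/\log\log n\to\infty$.

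\section{Discussion}\label{sec:disc}
Theorem \ref{th2} identifies the exponent throughout the range (\ref{prange}), but gives no limit distribution. For fixed $p$ we expect the argmax of a self-similar Gaussian field of index $H(p)$ minus a parabola. We have not proved this. Because of the logarithmic factors, we also leave $\sqrt n$-consistency undecided when $p\log n\to\infty$ and $p\log n=O(\log\log n)$.

The endpoint $p=1$ and multinomial weights are not covered. Two multinomial resamples have the same correlation as two half-samples, so we conjecture the rate $n^{7/15}$ for Efron's bootstrap as well. All results concern the exact average $E_S$ and a fixed $\ee$. We have not studied Monte Carlo approximation of $E_S$ or the behavior in finite samples.

\section{Appendix}\label{sec:app}
We write $b=\b-\b_0$, $\hat b=\hat\b_n-\b_0$, and
\begin{gather*}
L(b)=L_n(\b_0+b)-L_n(\b_0),\qquad U_i(b)=U_i-b'X_i,\qquad q_i=F_0(U_i),\\
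u_a=F_0^{-1}(a),\qquad N=m^{2/3},\qquad\omega=N^{-1/2}\log n.
\end{gather*}
Positive constants $c,C$ may change from line to line. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. We write $x\lesssim y$ for $x\le(\log n)^Cy$; in particular $n\lesssim m$. Fix compact intervals $J_0\subset J_\ee\subset J_1\subset J$, each in the interior of the next. Integer parts are omitted.

\subsection{A preliminary rate}
Let $b\ne0$ be in $\Theta-\b_0$, let $e=b/|b|$, and let $x_1<x_2$ be the terciles of $e'X$. By (A1), $x_2-x_1\ge c$. Call a pair $(i,j)$ \emph{inverted} if
\[
U_i\in J_0,\qquad c_1|b|\le U_j-U_i\le2c_1|b|,\qquad e'X_i\le x_1,\qquad e'X_j\ge x_2.
\]
For a small enough constant $c_1$, this event has probability at least $c|b|$, and it implies $U_j\in J_\ee$, $q_j-q_i\ge c|b|$ and $U_j(b)<U_i(b)$.

\begin{lemma}\label{lem:prelim}
$E|\hat b|^2\le Cm^{-2/3}$.
\end{lemma}
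\begin{proof}
Let $F^\ee$ be $F_0$ clipped to $[\ee,1-\ee]$. For admissible $b$ and $F$ put
\[
f=F(U(b))-F^\ee(U),\qquad m_f={\cal L}(\dd,F(U(b)))-{\cal L}(\dd,F^\ee(U)).
\]
Then $|m_f|\le|f|/\ee$, and strong concavity gives $Em_f\le-\|f\|_2^2/2$. An inverted pair has $f_i-f_j\ge c|b|$. Given either of its members, the pair is inverted with probability at most $C|b|$. Hence $c|b|^3\le C|b|\,\|f\|_2^2$, that is, $\|f\|_2\ge c|b|$.

The functions $m_f$ have $L_2$ bracketing entropy at most $C/\d$. Indeed, the densities of $U(b)$ are bounded, so a $\d^2$-net for $b$ reduces this to the entropy bound for monotone functions (Theorem 2.7.5 of \cite{VW}). For a sample of size $k$, let $Z_\d$ be the supremum of $|\sum_{i\le k}(m_{f,i}-Em_f)|$ over $\|f\|_2\le\d$. For $k^{-1/3}\le\d\le2$, Lemma 3.4.2 of \cite{VW} gives $EZ_\d\le C\sqrt{k\d}$. The Efron--Stein bound $\Var Z_\d\le C(k\d^2+EZ_\d)$ (Chapter 11 of \cite{BLM}) then gives $EZ_\d^2\le Ck\d$. So $E(Z_{2\d}-k\d^2/4)_+\le C/\d$.

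Summing over dyadic $\d\ge k^{-1/3}$, we obtain $\ell_S(\b_0+b)-\ell_S(\b_0)\le Z_S-c|S||b|^2$ for all $b$, where $E(Z_S\mid S)\le C|S|^{1/3}$. Average over $S$ and use $L(\hat b)\ge0$.
\end{proof}

It therefore suffices to study $L$ on $\B=\{|b|\le r_0m^{-1/3}\}$ for an arbitrary fixed $r_0$. Constants may depend on $r_0$, but the powers of $\log n$ do not.

\subsection{Localization}
Let $B$ range over the intersections of at most four half-spaces in $\R^{d+1}$. We identify $B$ with the set of $i$ such that $(U_i,X_i)\in B$, and denote its size by $n_B$. Put ${\rm err}(x)=\sqrt x\log n+\log^2n$. Outside an event of negligible probability, for all $B$ and all $a\in[0,1]$,
\begin{gather}
|n_B-nP(B)|\le{\rm err}(nP(B)),\label{d1}\\
\bigl||S\cap B|-pn_B\bigr|\le{\rm err}(pn_B),\label{d2}\\
\Bigl|\sum_{l\in S\cap B}(a-\dd_l)-p\sum_{l\in B}(a-q_l)\Bigr|\le{\rm err}(pn_B).\label{d3}
\end{gather}
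The first line is the relative Vapnik--Chervonenkis inequality (Theorem 5.1 of \cite{BBL}). The others follow from Bernstein's inequality, since there are polynomially many index sets and it suffices to take $a=0,1$.

\emph{Unless stated otherwise, we condition on a design $(U_i,X_i)_{i\le n}$ satisfying (\ref{d1})}, and $E$ refers to the indicators. We call $S$ \emph{typical} if (\ref{d2}) holds. We often use two consequences.
\begin{itemize}
\item[(D1)] Along a segment of length $\d$, each index takes part in at most $Cn\d+C\log^2n$ swaps.
\item[(D2)] Let $S$ be typical, $U_i\in J_1$ and $b\in\B$. The $l$th element of $S$ on either side of $U_i(b)$ lies at distance $(1+o(1))l/\{mg(U_i)\}$ from it, uniformly for $\log^3n\le l\le N\log^2n$.
\end{itemize}

Let $V_{a,b}(v)=\sum_{l\in S}(a-\dd_l)1_{\{U_l(b)\le v\}}$, so that $M_a=\max_vV_{a,b}(v)$.

\begin{lemma}\label{lem:loc}
Suppose (\ref{d3}) holds. Let $a\in[\ee,1-\ee]$, $b,\tilde b\in\B$, and $|b-\tilde b|\le\d$ with $n^{-3/5}\le\d\le Cm^{-1/3}$. For large $n$,
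\begin{align*}
V_{a,b}(v)&\le V_{a,b}(u_a)-\log n&&\text{if }|v-u_a|\ge\omega/2,\\
|V_{a,b}(v)-V_{a,\tilde b}(v)|&\le C\sqrt{m\d}\,\log n&&\text{if }|v-u_a|\le\omega/2.
\end{align*}
\end{lemma}
\begin{proof}
In the first case there are $k\ge cn\omega$ points between $u_a$ and $v$, and the mean of $V_{a,b}(v)-V_{a,b}(u_a)$ is at most $-cpk\omega$. This dominates ${\rm err}(pk)$, because $pk\omega^2\ge c\log^3n$. In the second case the difference involves two wedges with at most $Cn\d$ points, on which $|a-q_l|\le C\omega$. Apply (\ref{d3}).
\end{proof}

Divide $\R$ into \emph{cells} of length $\omega$. Let $L^{k}(b)$ be the part of $L(b)$ that comes from the levels $a$ in (\ref{level}) with $u_a$ in cell $k$. Let $B_k(b)$ be the same quantity computed only from the observations with $U_i$ in cells $k-1,k,k+1$. The proof of Lemma \ref{lem:loc} applies to these observations too, and for $|v-u_a|\le\omega/2$ the two versions of $V_{a,b}(v)$ differ by a term free of $b$ and $v$. All these variables are $O(n)$. So, outside an event of negligible probability,
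\begin{equation}\label{blocks}
\sup_{b\in\B}\Bigl|L(b)-\sum_kB_k(b)\Bigr|\text{ is negligible},\qquad |B_k(b)-B_k(\tilde b)|\lesssim n^{1/6}\sqrt\d .
\end{equation}
The first two moments of $B_k$ and $L^k$ differ negligibly. There are $O(1/\omega)$ processes $B_k$, and they form a $2$-dependent sequence.

The $B_k$ involve only observations with $U_i\in J$. We may therefore redefine $F_0$ to be constant on either side of $J$. From now on all $q_i$ lie in $[\ee',1-\ee']$ for some $\ee'>0$.

Almost surely, at most $d+1$ design points lie on a hyperplane. Thus $\gamma_a>0$ at a swap of $i$ and $j$ located at $b$ implies that $V_{a,b}(U_i(b))$ is within a constant of the maximum. By Lemma \ref{lem:loc}, this has negligible probability unless $|U_i-u_a|\le\omega$. We discard the other combinations of $i$ and $a$, and in particular all $i$ with $U_i\notin J_1$.

\subsection{Fourier expansions}
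Let $\chi_i=(\dd_i-q_i)/\sqrt{q_i(1-q_i)}$. Expand a function of the indicators as $f=\sum_\Lambda\hat f(\Lambda)\prod_{i\in\Lambda}\chi_i$, and put
\[
\langle f,\tilde f\rangle_{(\rho)}=\sum_\Lambda\rho^{|\Lambda|}\hat f(\Lambda)\hat{\tilde f}(\Lambda),\qquad\|f\|_{(\rho)}^2=\langle f,f\rangle_{(\rho)}.
\]
For $\rho\le1$ the inner product equals $Ef(\dd)\tilde f(\tilde\dd)$, where, independently for each $i$, $\tilde\dd_i$ is $\dd_i$ with probability $\rho$ and an independent copy otherwise. We need three facts.
\begin{itemize}
\item[(F1)] If $0\le f\le M$, $Ef\le\mu\le M$ and $\rho\le\ee'$, then $\|f\|_{(\rho)}\le\mu(M/\mu)^{\rho/\ee'}$.
\item[(F2)] If $f_S$ depends only on $(\dd_i)_{i\in S}$, then $\|E_Sf_S\|_{(K)}^2\le E_S\|f_S\|^2_{(Kp)}$.
\item[(F3)] If $v_i$ does not depend on $\dd_i$ and $1<K\le2$, then
$E\{\sum_i(\dd_i-q_i)v_i\}^2\le(K-1)^{-1}\sum_i\|v_i\|_{(K)}^2$.
\end{itemize}
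The general hypercontractivity theorem (Chapter 10 of \cite{OD}) bounds $\|f\|_{(\rho)}$ by the $L_{1+\rho/\ee'}$ norm of $f$, which gives (F1). For (F2), note that $\hat f_S(\Lambda)=0$ unless $\Lambda\subset S$, an event of probability $p^{|\Lambda|}$, and use the Cauchy--Schwarz inequality. The same inequality bounds the left side of (F3) by $\sum_i\sum_\Lambda(|\Lambda|+1)\hat v_i(\Lambda)^2$, and $j+1\le K^j/(K-1)$.

\subsection{Survival probabilities}
The use of $E(Y_k;\tau>k)$ together with Harris' inequality in the next two lemmas is borrowed from \cite{DSW}.

\begin{lemma}\label{lem:apriori}
Let $\xi_l$ be independent and centered, with $|\xi_l|\le1$ and $E\xi_l^2\ge c$. Let $x>0$, $Y_k=x+\sum_{l\le k}(\xi_l+\theta_l)$ and $\tau=\min\{k:Y_k\le0\}$. Then
\[
P(\tau>k)\le C(1+x)k^{-1/2}\exp\Bigl\{C\sum_{l\le k}(\theta_l)_+l^{-1/2}\Bigr\}.
\]
\end{lemma}
\begin{proof}
We may assume $\theta_l\ge0$. The variable $Y_{k\wedge\tau}+1$ is nonnegative, and its mean is $y_k=x+1+\sum_{l\le k}\theta_lP(\tau\ge l)$. Harris' inequality for increasing functions of independent variables gives $y_k\ge E(Y_k)_+P(\tau>k)\ge c\sqrt kP(\tau>k)$. Hence $y_k\le y_{k-1}(1+C\theta_kk^{-1/2})$, and the claim follows.
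\end{proof}

In the next lemma $N\to\infty$, $a\to a_0\in(0,1)$, $\sigma^2=a_0(1-a_0)$ and $x\in(0,1]$. The letters $z_1,\dots,z_{N'}$, where $N'/N\to\infty$, are independent with means $q_l\in[\ee',1-\ee']$. For some $t\in\R$ and $\kappa>0$, and every fixed $K$, we assume
\begin{equation}\label{drift}
\max_{l\le KN}\bigl|\sqrt N(q_l-a)-t-\kappa l/N\bigr|\to0,\qquad\liminf\min_{l>KN}\sqrt N(q_l-a)\ge t+\kappa K.
\end{equation}
Let ${\cal A}$ be the event that $Y_k=x+\sum_{l\le k}(z_l-a)$ is positive for all $k$.

\begin{lemma}\label{lem:walk}
There are numbers $\mu(a,x)\in[x,x+1]$ and a positive continuous function $\varphi$, depending only on $\sigma$ and $\kappa$, such that the following holds when $\rho\log N\to\pi\nu\in[0,\infty)$.
\begin{itemize}
\item[(a)] Let $l_0\to\infty$, $l_1=o(N)$ and $\log(l_1/l_0)\sim\log N$. If $q_l$ is increased by $(1+o(1))\sigma\rho\sqrt{2/(\pi l)}$ for $l_0<l\le l_1$, then
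$\sqrt NP({\cal A})=\mu(a,x)\varphi(t)e^{2\nu}+o(1)$. The case $\rho=0$ is included.
\item[(b)] For the original means, $N\|1_{\cal A}\|_{(\rho)}^2\le\mu(a,x)^2\varphi(t)^2e^{2\nu}+o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $W$ be Brownian motion and
\[
\Psi(y,t)=P\{y+\sigma W(s)+ts+\kappa s^2/2>0\text{ for all }s\ge0\}.
\]
Let ${\cal R}$ be the norm of a three-dimensional Brownian motion with variance $\sigma^2$, started at $(y,0,0)$. Girsanov's formula and the relation between killed Brownian motion and ${\cal R}$ give $\Psi(y,t)=y\varphi(y,t)$, where
\[
\varphi(y,t)=E\Bigl[\frac{\Psi({\cal R}(1),t+\kappa)}{{\cal R}(1)}\exp\Bigl\{\int_0^1\frac{t+\kappa s}{\sigma^2}\,d{\cal R}(s)-\int_0^1\frac{(t+\kappa s)^2}{2\sigma^2}\,ds\Bigr\}\Bigr].
\]
Integrate the first integral by parts, and note that $1/{\cal R}(1)$ is bounded in $L_2$. It follows that $\varphi$ is continuous and positive on $[0,\infty)\times\R$. It is bounded for bounded $t$, since $\Psi\le1$. Put $\varphi(t)=\varphi(0,t)$.

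(a) Let $\theta_l=Ez_l-a$, so that $|\theta_l|\le C(N^{-1/2}+\rho l^{-1/2})$ for $l\le N$. Let $\tau=\min\{k:Y_k\le0\}$ and $\mu_k=E(Y_k;\tau>k)$. Lemma \ref{lem:apriori} gives $P(\tau>k)\le Ck^{-1/2}$ for $k\le N$. Since $|Y_\tau|\le1$, optional stopping for $Y$ and $Y^2$ gives, for $j\le k\le N$,
\begin{equation}\label{stop}
\mu_k-\mu_j=\sum_{j<l\le k}\theta_lP(\tau\ge l)+O(j^{-1/2}),\qquad\mu_k\le C,\qquad E(Y_k^2;\tau>k)\le C\sqrt k.
\end{equation}
Define $\mu(a,x)=\lim_k\mu_k=x-EY_\tau$ for the infinite walk with all means equal to $a$. Comparing the two walks up to a large fixed time and using (\ref{stop}), we get $\mu_{l_0}=\mu(a,x)+o(1)$.

Let $k\to\infty$ with $k=o(N)$, and take $j=\eta k$ for a small fixed $\eta$. The drift up to time $k$ is $o(\sqrt k)$. By Donsker's theorem, which applies uniformly in the starting point,
\[
P(\tau>k)=E\Bigl\{2\Phi\Bigl(\frac{Y_j}{\sigma\sqrt{k-j}}\Bigr)-1;\ \tau>j\Bigr\}+o(k^{-1/2}),
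\]
where $\Phi$ is the standard normal distribution function. We have $2\Phi(y)-1=\sqrt{2/\pi}\,y+O(y^2)$ and $\mu_k-\mu_j\to0$. Using (\ref{stop}) and letting $\eta\downarrow0$, we find
\[
\sigma\sqrt k\,P(\tau>k)=\sqrt{2/\pi}\,\mu_k+o(1).
\]
Substitution in (\ref{stop}) gives, uniformly for $l_0\le k\le l_1$,
\[
\mu_k=\mu(a,x)+\frac{2\rho}\pi\sum_{l_0<l\le k}\frac{\mu_{l-1}}l+o(1).
\]
By Gronwall's inequality, $\mu_{l_1}=\mu(a,x)e^{2\nu}+o(1)$.

Now take $j=\eta N$. Then $\mu_j=\mu_{l_1}+O(\sqrt\eta)+o(1)$. Apply Donsker's theorem up to time $KN$. By (\ref{drift}) and the exponential maximal inequality, the conditional probability of a first crossing after that time is small for large $K$. Therefore
\begin{equation}\label{last}
\sqrt NP({\cal A})=E\bigl\{Y_j\,\varphi(Y_j/\sqrt N,t+\kappa\eta);\ \tau>j\bigr\}+o(1).
\end{equation}
By (\ref{stop}), the event $Y_j>\eta^{1/4}\sqrt N$ contributes $O(\eta^{1/4})$. Letting $\eta\downarrow0$ proves (a).

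(b) Let $\tilde Y$ be the $\rho$-correlated copy of $Y$, let $\bar\tau$ be the first time either walk is nonpositive, and put $\bar\mu_k=E\{(Y_k+1)(\tilde Y_k+1);\bar\tau>k\}$. By (F1) and the Cauchy--Schwarz inequality, for $k\le N$,
\[
P(\bar\tau>k)\le C/k,\qquad E(Y_k+1;\bar\tau>k)\le Ck^{-1/2},\qquad\bar\mu_k\le C.
\]
The product $(Y_k+1)(\tilde Y_k+1)$ is nonnegative at $k=\bar\tau$. Hence
\[
\bar\mu_k\le\bar\mu_{k-1}+C(Nk)^{-1/2}+\rho\,q_k(1-q_k)P(\bar\tau\ge k).
\]
The last term contributes $o(1)$ in total from $k\le\log N$ and from $N/\log N\le k\le N$. Since $\rho\to0$, the two walks converge to independent Brownian motions. For the remaining $k$, the argument of (a) and $2\Phi(y)-1\le\sqrt{2/\pi}\,y$ therefore give
\[
\sigma^2kP(\bar\tau>k)\le\frac{2\bar\mu_{\eta k}}{\pi(1-\eta)}+o(1).
\]
For fixed $j_0$ we have $\bar\mu_{j_0}=\mu(a,x)^2+O(j_0^{-1/2})+o(1)$. Apply Gronwall's inequality to $\max_{j_0\le l\le k}\bar\mu_l$ and let $j_0\to\infty$. This gives
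\[
\bar\mu_{\eta N}\le\{\mu(a,x)^2+C\sqrt\eta\}e^{2\nu/(1-\eta)}+o(1).
\]
Finish with the version of (\ref{last}) for two walks. By (F1), positions above $\eta^{1/4}\sqrt N$ again contribute $O(\eta^{1/4})+o(1)$.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $W_1,W_2$ be standard Brownian motions with correlation $\rho\in[0,\rho_0]$, where $\rho_0<1$. If $1\le y^2\le t\le n$ and $\theta^2t\le C/\log n$, then
\[
c(y^2/t)^{H(\rho)}\le P\{W_i(s)+\theta s>-y\text{ for }s\le t,\ i=1,2\}\le C(y^2/t)^{H(\rho)}.
\]
\end{lemma}
\begin{proof}
For $\theta=0$ this is the probability that planar Brownian motion, started on the bisector, stays in a wedge of angle $\arccos(-\rho)$. The bounds, and their uniformity in $\rho$, follow from the explicit series for this probability (\cite{Sp}, \cite{Iy}). For general $\theta$, the two Girsanov densities have bounded $L_{\log n}$ norms. The probability for $\theta=0$ is at least $c/n$, so H\"older's inequality loses only a constant factor in either direction.
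\end{proof}

To apply this to random walks we use the following case of the strong approximation theorem in \cite{Za}. Take at most $n$ centered i.i.d.\ steps in $[-1,1]^2$ whose coordinates have variance $v$ and correlation $\rho\in[0,\rho_0]$. Their partial sums can be coupled with $(W_1(vk),W_2(vk))$ so that, outside an event of negligible probability, all differences are at most $C\log^2n$.

\subsection{The weights}
Define $\psi=1_{J_\ee}f_0/\{gF_0(1-F_0)\}$, and
\[
\alpha(y)={\rm sign}(y)\sqrt{\frac{2p}{\pi|y|}}\ 1_{\{\log^4n\le p|y|\le N/\log n\}}.
\]
For $U_i\in J_1$ let $\alpha^{i,b}$ be the vector with entries $\alpha^{i,b}_k=\alpha\bigl(ng(U_i)\{U_k(b)-U_i(b)\}\bigr)$. For a vector $\alpha$ put $\Pi(\alpha)=\prod_k(1+\alpha_k\chi_k)$. If two vectors have bounded length and uniformly small entries, then
\begin{equation}\label{prod}
\langle\Pi(\alpha),\Pi(\tilde\alpha)\rangle_{(K)}=\prod_k(1+K\alpha_k\tilde\alpha_k)=\exp(K\,\alpha\cdot\tilde\alpha)+o(1).
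\end{equation}

\begin{lemma}\label{lem:weights}
Consider a swap of $i$ and $j$ located at $b\in\B$.
\begin{itemize}
\item[(a)] We have $E\Gamma_{ij}\le C$, and $E\Gamma_{ij}\ge c$ if $U_i\in J_0$.
\item[(b)] Let $p\log n\to\lambda<\infty$. Then $m^2E_S\|\gamma_{ij}\|_{(4p)}^2\le C$. Moreover,
\[
\|\Gamma_{ij}-\psi(U_i)\Pi(\alpha^{i,b})\|_{(2)}\to0,
\]
uniformly for $|b|\le n^{-2/5}$ and $U_i\in J_1$ bounded away from the endpoints of $J_\ee$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a typical $S$ and put $t=\sqrt N(q_i-a)$. By (D2), the $N$ nearest letters on either side have means within $C_0N^{-1/2}$ of $q_i$. We claim that
\begin{equation}\label{env}
E\gamma_a\le CN^{-1}e^{-ct^2}.
\end{equation}
By Lemma \ref{lem:apriori}, each of the two independent events in (\ref{gamma}) has probability at most $CN^{-1/2}e^{C|t|}$. Suppose $t<-2C_0$; the case $t>2C_0$ is symmetric. The first $N$ letters on the right are dominated by i.i.d.\ letters with mean $a-|t|/(2\sqrt N)$. On the survival event we have $\sum_{l\le N}(z_l-a)>-1$, so their likelihood ratio with respect to letters with mean $a$ is at most $Ce^{-ct^2}$. This proves (\ref{env}).

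Integration over $a$ gives $mE\gamma_{ij}\le C$. Together with (F1), this proves the upper bounds in (a) and (b).

By passing to subsequences we may assume $U_i\to u$. Put $a_0=F_0(u)$ and $\kappa=f_0(u)/g(u)$. If $b=o(m^{-1/3})$, then (D2) shows that the right letters satisfy (\ref{drift}). So do the complements of the left letters, with $(1-a,-t)$ in place of $(a,t)$. For general $b\in\B$, both sequences dominate sequences satisfying (\ref{drift}) with $\pm t-C$. Lemma \ref{lem:walk}(a) with $\rho=0$ and Fatou's lemma now give the lower bound in (a).

We turn to the limit in (b). For $u\notin J_\ee$ it follows from localization, so let $u$ be interior to $J_\ee$. Lemma \ref{lem:walk}(a) with $\rho=0$ gives
\begin{equation}\label{local}
NE\gamma_a=\Upsilon(a)\varphi(t)\varphi(-t)+o(1),\qquad\Upsilon(a)=\int_0^{a\wedge(1-a)}\mu(1-a,a-x)\mu(a,1-a-x)\,dx.
\end{equation}
The product $\varphi(t)\varphi(-t)$ is the form of Chernoff's density found in \cite{G89}.

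To identify the constant, take independent letters $z_k$, $|k|\le2N\log N$, with means $a+\kappa kN^{-3/2}$. Let $\eta_k\in[-1,0]$ be the change in $M_a$ when a zero inserted after position $k$ is turned into a one. Checking the cases $z_k=0$ and $z_k=1$ shows that $\eta_k-\eta_{k-1}$ equals $\gamma_a$, computed from the letters on either side of position $k$. With probability tending to one, the partial sums come within $1$ of their maximum only for $|k|<N\log N$. In that case the differences over this range add up to $1$. Taking expectations and using (\ref{env}) and (\ref{local}), we get
\[
\Upsilon(a)\int\varphi(t)\varphi(-t)\,dt\to\kappa\qquad\text{as }a\to a_0.
\]
Since $m\,|da|=N\,|dt|$, it follows that $mE\gamma_{ij}\to w(a_0)\kappa=\psi(u)$.

Now take $\rho=p$, so that $\rho\log N\to2\lambda/3=\pi\nu$, and write $\Pi=\Pi(\alpha^{i,b})$. By (\ref{d1}), $|\alpha^{i,b}|^2\to4\nu$, and hence $E\Pi^2\to e^{4\nu}$. By (\ref{env}), (F1) and (F2), the levels with $|t|>K$ contribute arbitrarily little to $\Gamma_{ij}$ in $L_2$ if $K$ is large. On the other levels use (F2), Minkowski's inequality in (\ref{gamma}), and Lemma \ref{lem:walk}(b) on both sides of the pair. This gives
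\[
E\Gamma_{ij}^2\le\psi(u)^2e^{4\nu}+o(1).
\]
Under the probability density $\Pi$ the indicators remain independent, with means $q_k+\alpha_k^{i,b}\sqrt{q_k(1-q_k)}$. By (D2) this is, on both sides, the perturbation in Lemma \ref{lem:walk}(a). Thus $E(\Gamma_{ij}\Pi)\to\psi(u)e^{4\nu}$. Expanding the square, we obtain $E\{\Gamma_{ij}-\psi(u)\Pi\}^2\to0$. Finally, $\|f\|_{(2)}^2\le\|f\|_{(1)}\|f\|_{(4)}$, and the last norm is bounded by (F2) and (\ref{prod}).
\end{proof}

Along a segment starting at $0$, every pair in Lemma \ref{lem:swap} has $0\le q_j-q_i\le C|b|$. By (\ref{d1}), there are at least $cn^2|b|$ inverted pairs if $|b|\ge n^{-3/5}$. So (D1) and Lemma \ref{lem:weights}(a) give $EL(b)\le0$ on $\B$, and
\begin{equation}\label{mean}
cn|b|^2\le-EL(b)\le Cn|b|^2\qquad\text{for }b\in\B,\ |b|\ge n^{-3/5}.
\end{equation}

\begin{lemma}\label{lem:two}
Let $i$ be swapped with $j$ at $b\in\B$ and with $\tilde\jmath$ at $\tilde b\in\B$, and put $D=1+m|b-\tilde b|$. For $\rho\le\rho_0<1$,
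\[
E_S\langle\gamma_{ij},\gamma_{i\tilde\jmath}\rangle_{(\rho)}\lesssim N^{-1}D^{-2}(D/N)^{2H(\rho)}.
\]
\end{lemma}
\begin{proof}
Only levels $a,\tilde a$ within $C\omega$ of $q_i$ matter, and these pairs of levels have measure $\lesssim N^{-1}$. Fix them and a typical $S$. We must bound the probability that four walks stay above $-1$. Two use $\dd$ in the order at $b$, and two use $\tilde\dd$ in the order at $\tilde b$. Put $y_k=U_k(b)-U_i(b)$ and $\tilde y_k=U_k(\tilde b)-U_i(\tilde b)$, so that $|y_k-\tilde y_k|\le CD/m$. We show that, up to negligible probability, survival implies three independent events.

\emph{The inner event.} If $D<\log^8n$ we take the whole space. Otherwise let $k_1=D/\log^4n$, and let ${\cal N}$ and $\tilde{\cal N}$ consist of the $k_1$ nearest elements of $S$ on each side in the two orders. By (A1) and (A3), the set $\{|y|\le x,\ |\tilde y|\le\tilde x\}$ has probability at most $Cx\tilde x/|b-\tilde b|$. Hence, by (\ref{d1}), (\ref{d2}) and (D2), at most $Cl/\log^4n+C\log^2n$ of the first $l$ steps of either walk at $\tilde b$ belong to ${\cal N}$.

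Replace $\tilde\dd_k$, $k\in{\cal N}\cap\tilde{\cal N}$, by fresh independent copies. The first $k_1$ steps of the four walks are then independent. By Hoeffding's inequality, up to negligible probability, the modified walks stay above $-C\sqrt l/\log n-C\log^2n$ for $l\le k_1$. This is the inner event. Lemma \ref{lem:apriori} applies with $\theta_l=C/(\sqrt l\log n)+C\omega$, and $\sum_{l\le k_1}\theta_ll^{-1/2}\le C$. So the inner event has probability $\lesssim D^{-2}$.

\emph{The outer events.} Let $k_2=D\log^4n$ and $k_3=N/\log^3n$. If $2k_2\ge k_3$, the proof is complete. Otherwise number the elements of $S$ to the right of the pair in the order at $b$. Those with $k_2<l\le k_3$ lie outside ${\cal N}\cup\tilde{\cal N}$. By (\ref{d3}), the sums of $\tilde\dd_k-\tilde a$ over $S\cap\{0<y_k\le v\}$ and over $S\cap\{0<\tilde y_k\le v\}$ differ by $\lesssim\sqrt D$ for $v\le\omega$. The sums over the first $k_2$ steps are also $\lesssim\sqrt D$ in absolute value. Survival therefore forces
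\[
\sum_{k_2<l\le k}(\dd_l-a)>-y\quad\text{and}\quad\sum_{k_2<l\le k}(\tilde\dd_l-\tilde a)>-y\qquad\text{for all }k\le k_3,
\]
for some nonrandom $y\lesssim\sqrt D$. This is the right outer event. Its probability increases if all $q_l$ are raised to their maximum. The steps are then i.i.d., with correlation $\rho$ and drift at most $C\omega$, and $\omega^2k_3=1/\log n$. Strong approximation and Lemma \ref{lem:cone} bound the probability by $\lesssim(D/N)^{H(\rho)}$. The left outer event is treated in the same way.
\end{proof}

\subsection{Fluctuations of the criterion}
Put $\bar L=L-EL$, $H=H(p)$ and $s_n(\d)=n^{1/6}(n^{1/3}\d)^H$.

\begin{lemma}\label{lem:conc}
Let $b,\tilde b\in\B$ and $|b-\tilde b|\le\d$, where $n^{-3/5}\le\d\le Cm^{-1/3}$. For some $s\lesssim s_n(\d)$ and all $x\le\log n$,
\[
P\{|\bar L(b)-\bar L(\tilde b)|>xs\}\le Ce^{-cx^2}+\text{a negligible term}.
\]
If $p\log n\to\lambda<\infty$ and $|b|,|\tilde b|\le n^{-2/5}$, one can take $s=\sqrt n\,\d$.
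\end{lemma}
\begin{proof}
Move along the segment from $b$ to $\tilde b$. Let $\varsigma_{ij}$ be $1$ if $i$ overtakes $j$, $-1$ if $j$ overtakes $i$, and $0$ otherwise. Lemma \ref{lem:swap} reads
\begin{equation}\label{dec}
L(\tilde b)-L(b)=\sum_i(\dd_i-q_i)v_i-\frac1n\sum_{\varsigma_{ij}=1}(q_j-q_i)\Gamma_{ij},\qquad v_i=\frac1n\sum_j\varsigma_{ij}\Gamma_{ij}.
\end{equation}
The same identity holds for $L^k$ with the levels restricted, and then only $O(n\omega)$ indices $i$ matter. For $1<K\le2$ with $Kp\le1$, put
\[
Q^2=\max_i\,p^2\sum_{j,\tilde\jmath}|\varsigma_{ij}\varsigma_{i\tilde\jmath}|\,E_S\langle\gamma_{ij},\gamma_{i\tilde\jmath}\rangle_{(Kp)}.
\]
These inner products are expectations of nonnegative variables, and restricting the levels decreases them. Let $\bar\d=|b|\vee|\tilde b|$, so that $|q_i-q_j|\le C\bar\d$ for every swap. Apply (F2) and (F3) to the first sum in (\ref{dec}), and (F2) and Minkowski's inequality to the second. Summing over the cells gives, up to a negligible term,
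\begin{equation}\label{varsum}
\sum_k\Var\{B_k(\tilde b)-B_k(b)\}\le CnQ^2\bigl\{(K-1)^{-1}+n\bar\d^2\omega\bigr\}.
\end{equation}

In general, take $K=1+1/\log n$. Then $H(Kp)=H+O(1/\log n)$ and $n\bar\d^2\omega\lesssim1$. By (D1), for given $i$ and $j$, the number of $\tilde\jmath$ with $D\le x$ in Lemma \ref{lem:two} is $\lesssim x$. Since $H>1/2$, a dyadic summation gives $Q^2\lesssim N^{-1}(m\d/N)^{2H}$. So the sum in (\ref{varsum}) is $\lesssim s_n(\d)^2$.

In the special case, take $K=2$. Then $n\bar\d^2\omega\to0$, and $Q\le C\d$ by (D1) and Lemma \ref{lem:weights}(b). So the sum is at most $Cn\d^2$.

In both cases we may take $s\ge\sqrt n\d$, and the bound in (\ref{blocks}) is at most $n^{-1/40}\sqrt n\d$. Truncate the increments at this level, split them according to $k$ modulo $3$, and apply Bernstein's inequality.
\end{proof}

In the next lemma we condition only on the $\sigma$-field ${\cal C}$ that records which cell contains each $U_i$. Given ${\cal C}$, the observations are independent and the $B_k$ are still $2$-dependent.

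\begin{lemma}\label{lem:lower}
Let $e$ be a unit vector and $n^{-3/5}\le\d\le n^{-2/5}$. Outside an event of negligible probability, $\Var\{L(\d e)\mid{\cal C}\}\gtrsim s_n(\d)^2$.
\end{lemma}
\begin{proof}
Put $b=\d e$ and let ${\cal F}$ be generated by all $(U_l,\dd_l)$. Given ${\cal F}$, the $X_l$ are independent. So $\Var\{L(b)\mid{\cal F}\}$ is at least the sum of the conditional variances of $E\{L(b)\mid{\cal F},X_i\}$.

Order $S\setminus\{i\}$ by $U_l(b)$, insert a letter $1$ at position $v$, and let $G_i(v)$ be the conditional expectation of $\int M_aw(a)\,da$ given ${\cal F}$. By the proof of Lemma \ref{lem:swap}, $G_i$ is nondecreasing. It does not depend on $(U_i,\dd_i)$. If $\dd_i=1$, then $E\{L(b)\mid{\cal F},X_i\}$ equals $G_i(U_i-\d e'X_i)$ plus a term free of $X_i$.

Consider the indices $i$, at least $cn$ in number, whose cell lies in $J_0$. By (A3), each contributes at least
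\[
\frac c\omega\int_{\rm cell}E\bigl[\{G_i(u-\d x_1)-G_i(u-\d x_2)\}^2\mid{\cal C}\bigr]\,du,
\]
where $x_1<x_2$ are the terciles of $e'X$. Put $\d_*=\d\log^4n$. An interval of length $2\d_*$ is covered by $\lesssim1$ intervals of length $\d(x_2-x_1)$. By the Cauchy--Schwarz inequality, it therefore suffices to prove, for $u\in J_0$,
\begin{equation}\label{goal}
E\bigl[\{G_i(u+\d_*)-G_i(u-\d_*)\}^2\mid{\cal C}\bigr]\gtrsim N^{-1}(m\d/N)^{2H}.
\end{equation}

Let $a_0=F_0(u)$, $|a-a_0|\le N^{-1/2}/\log n$ and $y=\sqrt{m\d_*}$. With observation $i$ removed, define the event
\[
{\cal E}_a=\bigl\{V_{a,0}(v)\le V_{a,0}(u)-y\text{ whenever }\d_*\le|v-u|\le\omega\bigr\}.
\]
By Lemma \ref{lem:loc}, up to negligible probability, ${\cal E}_a$ implies that $V_{a,b}(v)\le\max V_{a,b}-1$ for all $|v-u|\ge\d_*$. In that case, moving the inserted letter from $u-\d_*$ to $u+\d_*$ raises $M_a$ by $1-a$. Write the square in (\ref{goal}) as a product over two copies of $(S,X_1,\dots,X_n)$ that are independent given ${\cal F}$. It remains to show
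\[
P({\cal E}_a\cap\tilde{\cal E}_{\tilde a}\mid U_1,\dots,U_n)\gtrsim(y^2/N)^{2H}
\]
when the $U_l$ satisfy (\ref{d1}) for intervals. The two sides of $u$ are independent, and we treat the right side.

Number the observations to the right of $u$, and let $\zeta_l,\tilde\zeta_l$ indicate membership of the two subsamples. Couple $\dd_l\ge\dd_l^0$, where the $\dd_l^0$ are i.i.d.\ with mean $a_0$. Then
\[
\sum_{l\le k}\zeta_l(\dd_l-a)=\sum_{l\le k}\zeta_l(\dd^0_l-a_0)+\sum_{l\le k}\zeta_l(\dd_l-\dd_l^0)+(a_0-a)\sum_{l\le k}\zeta_l.
\]
Put $s=pk$. In the relevant range we have $s\ge s_0=cy^2$. By Chernoff's bound, up to negligible probability, the last two sums together exceed $cs^2/m-\theta s-\log^3n$, where $\theta=2N^{-1/2}/\log n$. The steps of the first sum and those of its copy have variance $p\sigma^2$, with $\sigma^2=a_0(1-a_0)$, and correlation $p$. By strong approximation it is enough that
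\[
\sigma W_j(s)-\theta s+cs^2/m\ge2y\qquad\text{for }s\ge s_0,\ j=1,2.
\]
This is implied by three events:
\begin{itemize}
\item both processes $\sigma W_j(s)-\theta s$ exceed $3y$ at time $s_0$;
\item on $[s_0,N]$, neither falls more than $y$ below its value at $s_0$;
\item the required inequalities hold for $s\ge N$.
\end{itemize}
The first and third have probability at least $c$ by scaling. The second has probability at least $c(y^2/N)^H$ by Lemma \ref{lem:cone}. Write $W_j=\sqrt p\,\bar W_0+\sqrt{1-p}\,\bar W_j$ with independent Brownian motions. All three events are increasing in their increments, so Harris' inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
Put $\d_n=n^{-r(p)}$. Then
\begin{equation}\label{bal}
s_n(\d)/(n\d^2)=(\d_n/\d)^{2-H}.
\end{equation}
As $b$ varies, the $U_i(b)$ take $O(n^{2d})$ different orders. For each dyadic $\d$, choose one $b$ for each order that occurs in $\{|b|\le\d\}$, and apply Lemma \ref{lem:conc} with $x=\log n$. With probability tending to one,
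\begin{equation}\label{sup}
|\bar L(b)|\lesssim s_n(|b|\vee n^{-3/5})\qquad\text{for all }b\in\B.
\end{equation}
Since $L(\hat b)\ge0$, the upper bound follows from (\ref{mean}), (\ref{bal}) and Lemma \ref{lem:prelim}.

For the lower bound, let $\d_1=\d_n(\log n)^{-C_1}$ and $b=\d_1e$, and put $v^2=\Var\{L(b)\mid{\cal C}\}$. Lemma \ref{lem:lower} gives $v\gtrsim s_n(\d_1)$, with a power of $\log n$ that does not depend on $C_1$. For large $C_1$, (\ref{mean}) and (\ref{bal}) show that $E\{L(b)\mid{\cal C}\}=o(v)$.

Given the design, the means of the $L^k(b)$ are nonpositive and their sum is $O(n\d_1^2)$. Together with (\ref{varsum}), this gives $\sum_k\Var\{B_k(b)\mid{\cal C}\}\lesssim s_n(\d_1)^2$. By (\ref{blocks}), the sum of the third absolute central moments is $\lesssim n^{-1/40}s_n(\d_1)^3=o(v^3)$. For a $2$-dependent sequence, this Lyapunov condition implies asymptotic normality (Theorem 2.6 of \cite{CS}). Hence
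\[
P\{L(b)>v/\log n\}\to1/2.
\]
Now let $\d_2=\d_1(\log n)^{-C_2}$. By (\ref{sup}) and $EL\le0$,
\[
\sup_{|\tilde b|\le\d_2}L(\tilde b)\lesssim s_n(\d_2)\le(\log n)^{-C_2/2}s_n(\d_1).
\]
For large $C_2$ the supremum is therefore smaller than $v/\log n$ with probability tending to one. So $|\hat b|>\d_2$ with probability at least $1/2-o(1)$.\qed

\subsection{Proof of Theorem \ref{th1}}
\emph{Tightness.} By Theorem \ref{th2} we may assume $|\hat b|\le n^{-2/5}$. We chain the bound of Lemma \ref{lem:conc}, with $s=\sqrt n\d$, along dyadic nets down to mesh $n^{-3/5}$. For the last link we use a union bound over the $O(n^{2d})$ orders, at a cost of $n^{-1/10}\log n$. For $n^{-1/2}\le\d\le n^{-2/5}$ and $x\le\sqrt{\log n}$, this gives
\[
P\Bigl\{\sup_{|b|\le\d}|\bar L(b)|>x\sqrt n\d\Bigr\}\le Ce^{-cx^2}+\text{a negligible term}.
\]
Summing over dyadic shells and using (\ref{mean}), we obtain $\sqrt n\,\hat b=O_p(1)$. The same chaining shows that $h\mapsto\bar L(h/\sqrt n)$ is asymptotically equicontinuous on bounded sets. So is $h\mapsto EL(h/\sqrt n)$, by (\ref{dec}), (D1) and Lemma \ref{lem:weights}(a).

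\emph{Expansion.} Let $\bar\alpha^i$ be $\alpha^{i,0}$ with the entries for which $ng(U_i)|U_k-U_i|<\sqrt n$ set to zero. Put
\[
\Pi_i=\Pi(\bar\alpha^i),\qquad\Xi_n=n^{-1/2}\sum_{i:U_i\in J_\ee}\tilde\ell_i\Pi_i.
\]
We show, unconditionally, that for fixed $h\ne0$ and $b=h/\sqrt n$,
\begin{equation}\label{lan}
L(b)=h'\Xi_n-\tfrac12h'I_\ee h+o_p(1).
\end{equation}
Use (\ref{dec}) on the segment from $0$ to $b$, and let $t_{ij}b$ be the location of the swap of $i$ and $j$. Each $i$ has $O(\sqrt n)$ swaps. By Lemma \ref{lem:weights}(b) and (F3), we may replace $\Gamma_{ij}$ by $\psi(U_i)\Pi(\alpha^{i,t_{ij}b})$ in both sums. Here the $U_i$ within $\eta$ of an endpoint of $J_\ee$ contribute $O(\sqrt\eta)$ in $L_2$, and $\eta$ is arbitrary.

In the second sum of (\ref{dec}), the products have mean one and bounded variance. They are independent when their $U_i$ are more than $\omega$ apart. So we may replace them by $1$. What remains is a $U$-statistic in the design, with variance $O(n|b|^4+|b|^3)=o(1)$. Its mean is
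\[
\frac12\int\psi f_0g^2(u)\,E\bigl[\{h'(X_2-X_1)\}_+^2\mid U_1=U_2=u\bigr]\,du+o(1)=\tfrac12h'I_\ee h+o(1).
\]

For the first sum, fix $(U_i,X_i)$ with $U_i\in J_\ee$, and fix $t\ne\tilde t$ in $[0,1]$. The inner product $\alpha^{i,tb}\cdot\alpha^{i,\tilde tb}$ is a sum of i.i.d.\ terms over $k\ne i$. Its variance is at most $C\sup\alpha^2\int\alpha^2\to0$. Its mean is
\[
\iint\alpha(y)\,\alpha\bigl(y-\sqrt n\,\xi(x)\bigr)\,dy\,dP(x\mid U_i)+o(1),\qquad\xi(x)=g(U_i)(\tilde t-t)h'(x-X_i).
\]
Since $X$ has a density, $\xi(x)\ne0$ almost everywhere. For such $x$, the range $|y|\le2\sqrt n|\xi(x)|$ contributes $O(p)$ to the inner integral, and the rest contributes
\[
\frac{4p}\pi\log\frac{N}{p\sqrt n\log n}+O(p)\longrightarrow\frac{4\lambda}\pi\cdot\frac16=\nu.
\]
The inner integral is bounded by $\int\alpha^2\le C$. Hence $\alpha^{i,tb}\cdot\alpha^{i,\tilde tb}\to\nu$ in probability. The same computation gives $\alpha^{i,tb}\cdot\bar\alpha^i\to\nu$, and $|\bar\alpha^i|^2\to\nu$ uniformly in $i$ by (\ref{d1}). By (\ref{prod}),
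\begin{equation}\label{orth}
\bigl\langle\Pi(\alpha^{i,tb})-\Pi_i,\ \Pi(\alpha^{i,\tilde tb})-\Pi_i\bigr\rangle_{(2)}\to0\quad\text{in probability}.
\end{equation}

Under (\ref{d1}) the inner products in (\ref{orth}) are bounded, and omitting two indices $j,\tilde\jmath$ changes them by $o(1)$. Given $(U_i,X_i)$, the swap times $t_{ij}$ are independent, with subprobability densities at most $Cn^{-1/2}$ on $[0,1]$. Expand the square below and take expectations over the designs satisfying (\ref{d1}). The diagonal terms contribute $O(n^{-1/2})$, and dominated convergence applies to the others. We find
\[
\sum_{i:U_i\in J_\ee}\Bigl\|\frac1n\sum_j\varsigma_{ij}\bigl\{\Pi(\alpha^{i,t_{ij}b})-\Pi_i\bigr\}\Bigr\|_{(2)}^2=o_p(1).
\]
Moreover, $\sum_j\varsigma_{ij}$ is the change in the rank of $i$. By (\ref{d1}) and (A3), uniformly for $U_i\in J_\ee$,
\[
n^{-1/2}\sum_j\varsigma_{ij}=-g(U_i)\,h'\{X_i-E(X_i|U_i)\}+o(1).
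\]
By (F3), the first sum in (\ref{dec}) is $h'\Xi_n+o_p(1)$. This proves (\ref{lan}).

\emph{The limit.} The $\Pi_i$ are functions of the $(U_l,\dd_l)$. Given these variables, the terms of $\Xi_n$ are independent and centered, and their total covariance is
\[
\frac1n\sum_i\{g\psi(U_i)\}^2\,{\rm Cov}(X_i|U_i)\,(\dd_i-q_i)^2\,\Pi_i^2.
\]
Now condition on the $U_l$ only. The variable $\Pi_i$ is independent of $\dd_i$, its second moment tends to $e^\nu$, and its fourth moment is bounded. Terms whose $U_i$ are more than $\omega$ apart are independent. The displayed matrix therefore converges in probability to $e^\nu I_\ee$. Lyapunov's theorem gives $\Xi_n\stackrel{\cal D}\to N(0,e^\nu I_\ee)$.

By equicontinuity, (\ref{lan}) holds uniformly on bounded sets. Together with tightness, this yields
\[
\sqrt n\,\hat b=I_\ee^{-1}\Xi_n+o_p(1),\qquad2L(\hat b)=\Xi_n'I_\ee^{-1}\Xi_n+o_p(1).
\]
If $\lambda=0$, then $E(\Pi_i-1)^2\to0$, so $\Xi_n=n^{-1/2}\sum_i\tilde\ell_i+o_p(1)$.\qed

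\end{document}
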